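# THE NUMBER OF SWITCHES NEEDED FOR EFFICIENT IMPORTANCE SAMPLING OF EXCEEDANCE PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Chan and Lai showed that mixtures of exponentially twisted i.i.d. measures estimate $P\{g(S_n/n)\ge b\}$ with a relative second moment of order $\sqrt n$ at best. We ask how many times a randomized, adaptive sampler that generates the increments in order must change their distribution to achieve bounded relative error. For light-tailed lattice or nonlattice increments, and for $g$ smooth and nonsingular at interior minimum rate points, the answer is of exact order $\log n\,(\log\log n)^2$. More generally, with $\kappa\log n$ changes and $\kappa$ above a constant, the logarithm of the best relative second moment is $e^{-\Theta(\sqrt\kappa)}\log n+O(1)$. The upper bound uses a hierarchy of hidden random tilts, and the lower bound uses a multiscale test for negative correlation.

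## 1. Introduction

An importance sampler for a rare event is accurate when its law is close to the conditional law given the event. For a sum of independent variables the conditioning makes the summands dependent, whereas the most convenient samplers draw them independently from one distribution. This paper determines how far from that convenient form an accurate sampler has to be.

Let $\xi_1,\xi_2,\dots$ be i.i.d. random vectors in $\mathbf R^d$ with distribution $F$, and let $S_n=\xi_1+\cdots+\xi_n$. Put

$$p_n=P\{g(S_n/n)\ge b\},\qquad \pi_n=P\{(\xi_1,\dots,\xi_n)\in\cdot\mid g(S_n/n)\ge b\}.$$

The estimate of $p_n$ based on one draw from an importance sampling measure $Q$ has relative second moment

$$R(Q)=p_n^{-2}E_Q\Big[\Big(\frac{dP}{dQ}\Big)^2\mathbf 1_{\{g(S_n/n)\ge b\}}\Big]=\int\frac{d\pi_n}{dQ}\,d\pi_n, \tag{1.1}$$

which we take to be infinite unless $\pi_n\ll Q$. Chan and Lai ([5], Theorem 2) proved that $\sqrt n$ is the least order of $R(Q)$ over mixtures of i.i.d. measures from an exponential family, and they gave a mixture that attains it.

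Smaller second moments come from changing the increment distribution during the run, as in the dynamic importance sampling of Dupuis and Wang [7]. Blanchet and Glynn [1] and Blanchet, Leder and Glynn [2] obtained $R(Q)=O(1)$ by recomputing the tilt at each step, and Broniatowski and Caron [4] approximate $\pi_n$ step by step. These samplers make on the order of $n$ changes. For small-noise Gaussian problems, Li, Reimann, Schorlepp and Stadler [11] avoid the analogous loss by control variates or non-Gaussian proposals.

We combine mixing with adaptation and count the changes. A *sampler* is a sequence $\xi_1,\dots,\xi_n$ adapted to a filtration $(\mathcal G_t)$, which may also record auxiliary coin tosses. Let $G_t$ be the conditional law of $\xi_t$ given $\mathcal G_{t-1}$, and let

$$K=\#\{t<n:G_{t+1}\ne G_t\}$$

be the number of *switches*. The $G_t$ are arbitrary distributions, and the switching times may depend on the path and on the coins. If $K\le k$ almost surely, we call the law $Q$ of $(\xi_1,\dots,\xi_n)$ a *$k$-switch measure*. Define

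$$R_n(k)=\inf\{R(Q):Q\text{ is a $k$-switch measure}\}.$$

The $0$-switch measures are the mixtures of i.i.d. laws, and they include those of [5]. At the other extreme, $R_n(n-1)=1$.

The obvious way to save switches is to recompute the tilt only at fixed times. For a normal random walk steered toward a fixed endpoint, freezing the tilt while the remaining time falls from $m$ to $rm$ multiplies the second moment by $\{r(2-r)\}^{-1/2}$. This suggests that $(\log n)^2$ switches are needed. We show that the true order is $\log n\,(\log\log n)^2$. The saving comes from the integration over hidden variables in $dP/dQ$, the device used in [5].

A related count has been studied for parallel sampling of balanced binary strings. Wu [15] shows that fixed schedules need on the order of $(\log n)^2$ rounds, and that $\log_2\log n+O(1)$ rounds suffice when the coordinates are filled in a hidden random order. In our problem the increments keep their order. Neither our construction nor our lower bound has a counterpart in that argument.

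Section 2 states the results under conditions (C1) and (C2), which are weaker than the regularity conditions of [5]. Section 3 constructs the sampler. Its basic move is a rare drift correction with the right mean, an idea that underlies the randomized and Poisson midpoint methods of Shen and Lee [13] and Kandasamy and Nagaraj [10]. Here the error left by each correction is itself corrected at the next finer scale. We also use defensive mixtures in the sense of Hesterberg [9].

Section 4 proves the lower bound. It starts from a fact familiar from finite de Finetti theory [6]: conditioning on a sum creates negative correlations, which mixtures of i.i.d. laws cannot have. Two further proofs are given in the Appendix.

## 2. Relative second moments of $k$-switch measures

### 2.1. Conditions and main results

Assume throughout that $F$ is not supported on a hyperplane and that $\psi(\theta)=\log Ee^{\theta'\xi_1}$ is finite near $0$. Assume also that $F$ is either lattice or nonlattice, the latter meaning that $|Ee^{it'\xi_1}|<1$ for $t\neq0$. Let

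$$\Theta=\{\psi<\infty\},\qquad \Lambda^o=\nabla\psi(\Theta^o),\qquad \phi(x)=\sup_\theta\{\theta'x-\psi(\theta)\}.$$

For $\mu\in\Lambda^o$ let $\theta_\mu=\nabla\phi(\mu)$ and $\Sigma(\mu)=\nabla^2\psi(\theta_\mu)$. Under $P_\mu$ the increments are i.i.d. with the twisted law of mean $\mu$.

Let $g$ be a Borel function and let $\mathcal A$ be the closure of $\{g\ge b\}$. Put $\beta=\inf_{\mathcal A}\phi$, and let $M=\{\mu\in\mathcal A:\phi(\mu)=\beta\}$ be the set of minimum rate points. We assume:

(C1) $0<\beta<\infty$ and $M\subset\Lambda^o$.

(C2) $g$ is twice continuously differentiable, with $\nabla g\ne0$, in a neighborhood of $M$.

These conditions follow from (B1)–(B4) of [5]. They do not require $M$ to be a manifold. When $d=1$ and $g(\mu)=\mu$, they hold for every $b\in\Lambda^o$ with $b>E\xi_1$. Constants $c,C,c_i,C_i$ are positive and may depend on $F$, $g$ and $b$.

**THEOREM 1.** *Assume* (C1) *and* (C2). *There exist $c_1,c_2,\kappa_0>0$ and $\varepsilon_n\to0$ such that, for all large $n$ and all $k=\kappa\log n$ with $\kappa\ge\kappa_0$,*

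$$e^{-c_1\sqrt\kappa}\log n-4\ \le\ \log R_n(k)\ \le\ e^{-c_2\sqrt\kappa}\log n+\varepsilon_n. \tag{2.1}$$

**COROLLARY 1.** *Assume* (C1) *and* (C2). *There exist $0<c<C$ such that the following hold.*

(i) *If $k_n\ge C\log n\,(\log\log n)^2$, then $R_n(k_n)\to1$.*

(ii) *If $k_n\le c\log n\,(\log\log n)^2$, then $R_n(k_n)\to\infty$, and the total variation distance from $\pi_n$ to the set of $k_n$-switch measures tends to $1$.*

(iii) *Any sequence of samplers with $R(Q_n)=O(1)$ has $\liminf EK/\{\log n\,(\log\log n)^2\}>0$.*

(iv) *$R_n(k_n)=n^{o(1)}$ if and only if $k_n/\log n\to\infty$.*

The next theorem shows that the exponent $1/2$ found in [5] persists for all $k=o(\log n)$.

**THEOREM 2.** *Assume* (C1) *and* (C2). *If $k_n=o(\log n)$, then $R_n(k_n)\ge n^{1/2-o(1)}$.*

REMARK. These results concern the least variance of the estimate in (1.1). Our constants are large, and we make no claim about the time needed to evaluate $dP/dQ$. The sampler of Section 3 uses exponentially twisted laws except for its last $O(\log n)$ increments, which come from exact conditional laws.

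### 2.2. Reduction to bridges

In the nonlattice case fix $\delta\in(0,1]$, and define the *cell* $\mathcal C_x=x+[0,\delta)^d$ and $\lambda_0=\delta^d$. In the lattice case put $\delta=0$ and $\mathcal C_x=\{x\}$, let $\lambda_0$ be the covolume of the minimal lattice, and restrict $x$ to the coset that carries the sum under discussion. Dependence of a constant on $\delta$ is shown by a subscript.

We use the local limit theorem for twisted laws (Stone [14]; see also [3]). If $\mathfrak n_\Sigma$ denotes the $N(0,\Sigma)$ density, then as $m\to\infty$,

$$m^{d/2}P_\mu\{S_m\in\mathcal C_x\}=\lambda_0\,\mathfrak n_{\Sigma(\mu)}\big((x-m\mu)/\sqrt m\big)+o(1), \tag{2.2}$$

uniformly in $x$ and in $\mu$ belonging to a compact subset of $\Lambda^o$. Taking $\mu=x/m$ in such a subset gives

$$P\{S_m\in\mathcal C_x\}=\lambda_0v_m(x)e^{O(\delta)+o(1)},\qquad v_m(x)=\frac{e^{-m\phi(x/m)}}{(2\pi m)^{d/2}|\Sigma(x/m)|^{1/2}}. \tag{2.3}$$

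Partition the state space of $S_n$ into cells, with corners in $\delta\mathbf Z^d$ in the nonlattice case. Let $\beta_n=\beta+(\log n)^2/n$. Let $\mathcal S_n$ be the set of $s$ whose cell contains a point $x$ with $g(x/n)\ge b$ and $\phi(x/n)\le\beta_n$. For $s\in\mathcal S_n$ put

$$\pi^s=P(\cdot\mid S_n\in\mathcal C_s),\qquad\omega_s=P\{S_n\in\mathcal C_s\}/p_n.$$

**LEMMA 1.** *Assume* (C1) *and* (C2).

(a) *For large $n$ there is a $0$-switch measure $Q^0$ with $\pi_n\le\sum_s\omega_s\pi^s+n^{-2}Q^0$.*

(b) *$\omega:=\sum_s\omega_s\le e^{C\delta}+o(1)$.*

(c) *Uniformly in $s\in\mathcal S_n$, $\operatorname{dist}(s/n,M)\to0$ and $|ng(s/n)-nb|\le C(\log n)^2$.*

The proof is in the Appendix. Fix a compact neighborhood $U\subset\Lambda^o$ of $M$ on which the properties in (C2) hold. By (2.2) and Lemma 1(c),

$$d\pi^s/dP_{s/n}\le C_\delta n^{d/2}\qquad(s\in\mathcal S_n). \tag{2.4}$$

## 3. Hidden tilts and the upper bound

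We divide the run into $O(\log n)$ stages, each of which roughly halves the remaining time. The main step is to simulate one stage within error $O(2^{-N/2})$ using $O(N^2)$ switches. Below, $Z$ is standard normal and $N_0$ is a sufficiently large constant.

### 3.1. Half of a Brownian bridge

**LEMMA 2.** *Let $N\ge N_0$ and $J=4000N^22^N$. Let $\Pi$ be the law on $\mathbf R^J$ whose density with respect to the standard normal law is $\sqrt2\exp\{-(z_1+\cdots+z_J)^2/(2J)\}$. There is a sampler of $Z_1,\dots,Z_J$ with conditional laws $N(\alpha_i,1)$ and with the following properties. On every run, $|\alpha_i|\le1$ and $\alpha_i$ changes at most $25000N^2$ times. The law of $(Z_1,\dots,Z_J)$ is within $C2^{-N/2}$ of $\Pi$ in total variation.*

PROOF. Let $X$ be a Brownian bridge from $0$ to $0$ on $[0,2]$. Then $\Pi$ is the law of $\sqrt J$ times the increments of $X$ over $J$ equal subintervals of $[0,1]$. Write $X(I)$ for the increment over $I$.

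A *task* $(I,a,V)$ is the law of the path increments on $I$ whose density with respect to Brownian motion with drift $a$ is proportional to

$$e^{-V(\Delta)},\qquad \Delta=(X(I)-a|I|)/\sqrt{|I|}.$$

Put $\sigma=1/(40N)$. Call the task *$\gamma$-flat* if, for some $|x_0|\le1$,

$$V'(x_0)=0,\qquad 0\le V''(x)\le\gamma e^{\sigma|x-x_0|}\quad\text{for all }x.$$

In that case $|V'(x_0+y)|\le\gamma|y|e^{\sigma|y|}$.

We shall use the bound $Ee^{t|Z|}\le e^{2t}$ for $0\le t\le1$, and the following comparison. Suppose $Y$ has density proportional to $\exp\{-W(y)-(y-y_0)^2/(2v)\}$, where $v\le1$ and $W$ is convex with its minimum at $0$. Then

$$|Y|\text{ is stochastically smaller than }|y_0|+|Z|. \tag{3.1}$$

Indeed, the mode $y^*$ lies between $0$ and $y_0$. On each side of $y^*$, the ratio of the density to the $N(y^*,v)$ density decreases with the distance from $y^*$.

*Halving.* A $\gamma$-flat task on $I$ is equivalent to the task $(I_-,a,V_-)$ on the left half of $I$, followed by the task $(I_+,a,V_+)$ on the right half. Here

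$$V_-(x)=-\log Ee^{-V((x+Z)/\sqrt2)},\qquad V_+(x)=V((\Delta_-+x)/\sqrt2),$$

and $\Delta_-$ is the normalized increment observed on $I_-$. Put $D_{I_-}=3$ and $D_{I_+}=1+|\Delta_-|$. With $D=D_{I_\pm}$, we claim that

$$|V_\pm'(0)|\le\gamma De^{\sigma D},\qquad0\le V_\pm''(x)\le\tfrac12\gamma e^{\sigma D+\sigma|x|}. \tag{3.2}$$

For $V_+$ this is immediate. The function $V_-$ is convex because convolution preserves log-concavity. Differentiation gives

$$V_-'(x)=2^{-1/2}EV'(x_0+Y),\qquad V_-''(x)\le\tfrac12EV''(x_0+Y),$$

where $Y$ is as in (3.1) with $W=V(x_0+\cdot)$, $y_0=x/\sqrt2-x_0$ and $v=1/2$. Hence $V_-''(x)\le\frac12\gamma e^{3\sigma+\sigma|x|}$. By the Cauchy–Schwarz inequality,

$$|V_-'(0)|\le\gamma E(1+|Z|)e^{\sigma(1+|Z|)}\le2\gamma e^{3\sigma}.$$

This proves (3.2).

Under the task on $I$, (3.1) shows that $|\Delta-x_0|$ is stochastically smaller than $1+|Z|$. Moreover $\Delta_-=(\Delta+Z')/\sqrt2$, with $Z'$ standard normal and independent of $\Delta$. Since $Ee^{|Z|}\le2e^{1/2}$, we get

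$$Ee^{D_{I_\pm}}\le4e^4\le e^6. \tag{3.3}$$

*Splitting.* Let $(I,a,V)$ satisfy (3.2), and suppose that $r:=|V'(0)|/\sigma\le1/2$. Choose $\vartheta=\pm\sigma$ so that $r\vartheta=-V'(0)$, and put

$$W(x)=V(x)+\log(1-r+re^{\vartheta x}).$$

Since $e^{-V(x)}=(1-r)e^{-W(x)}+re^{\vartheta x}e^{-W(x)}$, the task is exactly a mixture of

$$(I,a,W)\qquad\text{and}\qquad\big(I,\ a+\vartheta/\sqrt{|I|},\ W(\cdot+\vartheta)\big).$$

We call the selection of the second component a *kick*. Now $W'(0)=0$, and

$$0\le W''(x)\le V''(x)+2r\sigma^2e^{\sigma|x|}\le\tfrac12\gamma e^{\sigma D}(1+4\sigma D)e^{\sigma|x|}.$$

Both components are therefore $\frac12\gamma e^{5\sigma D}$-flat. The odds of a kick are $r/(1-r)$ times the mean of $e^{\vartheta\Delta}$ under $(I,a,W)$. By (3.1), the probability of a kick is at most $2re^{2\sigma}\le3r$.

*The exact procedure.* Cut $[0,1]$ into $4000N^2$ equal *roots* and bisect each root $N$ times, obtaining $J$ *leaves*. At the left endpoint $t$ of a root $I$, the conditional law of the bridge on $I$ is the task with

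$$a=-X_t/(2-t),\qquad V(x)=|I|x^2/\{2(2-t-|I|)\}.$$

This task is $|I|$-flat.

To carry out a flat task on an interval that is not a leaf, halve it. Then treat the left half and afterwards the right half as follows: split, toss a coin with the mixture weights, and carry out the selected flat task. On a leaf, draw the increment from the law that the task prescribes.

Let $\bar D_I$ be the sum of $D_{I'}$ over the nonroot intervals $I'\supseteq I$ of the tree. We stop the procedure with an *alarm* in three cases:

1. $|X_t|>N$ at the start of a root.
2. $\bar D_I>8N$ on reaching $I$, before $I$ is split.
3. The number of kicks reaches $10^4N^2$.

After an alarm the path is completed according to the pending tasks and then the bridge law. Halving and splitting preserve conditional laws, so the output has law $\Pi$.

Before an alarm, induction shows that the task selected on $I$ is $\gamma_I$-flat, where $\gamma_I=|I|e^{5\sigma\bar D_I}\le e|I|$. By (3.2), the parameter used in splitting $I$ satisfies

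$$r_I\le80eN|I|D_I\le220N|I|D_I\le1760N^2|I|<1/2.$$

So every split is legitimate. Summing over the intervals that are split and integrating over $t\in[0,1]$,

$$\sum_Ir_I\le220N\int_0^1\sum_{I\ni t}D_I\,dt\le1760N^2. \tag{3.4}$$

The first alarm has probability at most $2e^{-N^2}$. By (3.3), applied successively along the ancestors of each interval, the second has probability at most $2Je^{6N-8N}\le e^{-N}$. The process $\exp\{\#\text{kicks}-3(e-1)\sum r_I\}$ is a supermartingale, so by (3.4) the third has probability at most $e^{-N^2}$.

*The sampler.* Follow the same procedure, but draw $\Delta$ from $N(0,1)$ on each leaf, and use zero drift after an alarm. By the Gaussian logarithmic Sobolev inequality and (3.1), the relative entropy of a leaf task with respect to $N(0,1)$ is at most

$$\tfrac12EV'(\Delta)^2\le C\gamma_I^2\le C/J^2.$$

Consider the record of coins and leaf increments up to the alarm. By the chain rule, its laws under the two procedures have relative entropy at most $C/J$. Pinsker's inequality and the bounds on the alarm probability give the total variation estimate.

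Finally, $\alpha_i=a/\sqrt J$, where $a$ is the drift on the $i$th leaf. Hence $|\alpha_i|\le N/\sqrt J+\sigma\sum_{j\ge0}2^{-j/2}\le1$. The drift changes at most once for each root, twice for each kick and once at the alarm. $\square$

### 3.2. One stage of a general random walk

Let $m$ be large and $N_0\le N\le(\log_2m)/50$, so that $J\le m^{1/40}$. Put $l=\lfloor m/(2J)\rfloor$ and $m'=m-Jl$. For $\mu\in U$ let $\bar\mu=(m\mu-S_{Jl})/m'$, and define a function of $\xi_1,\dots,\xi_{Jl}$ by

$$f=\frac{v_{m'}(m'\bar\mu)}{v_m(m\mu)}\,\frac{dP}{dP_\mu}\,\mathbf 1_{\{\bar\mu\in U\}}. \tag{3.5}$$

**LEMMA 3.** *There is a sampler of $\xi_1,\dots,\xi_{Jl}$ with at most $25000dN^2$ switches whose density $q$ with respect to $P_\mu$ satisfies $E_\mu(f^2/q)\le1+C2^{-N/6}$. The bound is uniform in $\mu\in U$.*

PROOF. We may increase $f$ by replacing the set $U$ in (3.5) by a compact neighborhood of $U$ in $\Lambda^o$. On the support of $f$,

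$$f=\Big(\frac m{m'}\Big)^{d/2}\frac{|\Sigma(\mu)|^{1/2}}{|\Sigma(\bar\mu)|^{1/2}}\exp\big(-m'\{\phi(\bar\mu)-\phi(\mu)-\theta_\mu'(\bar\mu-\mu)\}\big)\le C.$$

Divide the increments into $J$ blocks of length $l$. Let $Y_i$ be $(l\Sigma(\mu))^{-1/2}$ times the centered sum of the $i$th block, and let $\bar Y=J^{-1/2}\sum Y_i$. Put $f_0(y)=2^{d/2}e^{-\|y\|^2/2}$. Taylor's theorem on $\{\|\bar Y\|\le m^{1/10}\}$ and Chebyshev's inequality on the complement give

$$E_\mu|f-f_0(\bar Y)|\le Cm^{-1/5}. \tag{3.6}$$

Under $P_\mu$, each $Y_i$ can be coupled with a standard normal vector $Z_i$ so that $E\|Y_i-Z_i\|\le Cl^{-1/6}$. To see this, smooth a 1-Lipschitz test function at scale $\epsilon$. Lindeberg's replacement argument then gives the error $C(\epsilon+\epsilon^{-2}l^{-1/2})$. Take $\epsilon=l^{-1/6}$ and apply Kantorovich duality. Let $\bar P$ be the law under which the blocks, each with its $Z_i$, are independent and coupled in this way.

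Run $d$ independent copies of the sampler of Lemma 2, one for each coordinate of the $Z_i$. When they call for the mean $\alpha\in[-1,1]^d$, draw the next block i.i.d. with twisting parameter $\theta_\mu+(l\Sigma(\mu))^{-1/2}\alpha$. Then draw $Z_i$ from its $\bar P$-conditional law given $Y_i$, and return it to the $d$ copies.

This step has density $e^{\alpha'Y_i}/E_\mu e^{\alpha'Y_i}$ with respect to $\bar P$. The exponential moments involved are bounded, and $|e^x-e^y|\le|x-y|^{1/2}(e^x+e^y)$. So this density is within $Cl^{-1/12}$ of $e^{\alpha'Z_i-\|\alpha\|^2/2}$ in $L^1(\bar P)$.

If the latter density were used at every step, the joint density of the blocks and the $Z_i$ would be a function of the $Z_i$ alone. By Lemma 2 it would be within $C2^{-N/2}$ of $f_0(J^{-1/2}\sum Z_i)$ in $L^1(\bar P)$. Since $f_0$ is Lipschitz, (3.6) shows that the density $q_1$ of the generated increments satisfies

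$$E_\mu|q_1-f|\le C\big(Jl^{-1/12}+2^{-N/2}+J^{1/2}l^{-1/6}+m^{-1/5}\big)\le C2^{-N/2}.$$

Put $\epsilon=2^{-N/6}$, and use $P_\mu$ instead of this sampler with probability $\epsilon$. Then $q=(1-\epsilon)q_1+\epsilon$. On $\{q_1\ge(1-\epsilon)f\}$ we have $f^2/q\le(1-\epsilon)^{-2}f$. On the complement, $f\le|f-q_1|/\epsilon$ and $f/q\le C/\epsilon$. Thus

$$E_\mu(f^2/q)\le(1-\epsilon)^{-2}(1+C\epsilon^3)+C\epsilon.\qquad\square$$

### 3.3. Proof of the upper bound in Theorem 1

For finite measures write $\chi(\nu,Q)=\int(d\nu/dQ)\,d\nu$. This functional is increasing in $\nu$, and the Cauchy–Schwarz inequality gives

$$\chi\Big(\sum\nu_i,\sum Q_i\Big)\le\sum\chi(\nu_i,Q_i). \tag{3.7}$$

Fix $N\ge N_0$ and $s\in\mathcal S_n$. Let $m_0=n$ and $N_j=\min\{N,\lfloor(\log_2m_j)/50\rfloor\}$. Let $m_{j+1}$ be the number $m'$ of Section 3.2 that corresponds to $m_j$ and $N_j$. Stop at the first index $j_*$ with $m_{j_*}\le C_1\log n$, where $C_1$ is chosen below. Since $m_j/2\le m_{j+1}\le2m_j/3$, we have $j_*\le3\log n$ and $m_{j_*}\ge\frac12C_1\log n$.

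Put $\mu_j=(s-S_{n-m_j})/m_j$. As long as $\mu_j\in U$, generate the next stage by Lemma 3 with $\mu=\mu_j$ and fresh coins. On the event $\Gamma=\{\mu_j\in U\text{ for all }j\le j_*\}$, generate the last $m_{j_*}$ increments from their conditional law under $\pi^s$. If some $\mu_j\notin U$, use $F$ from then on. The resulting measure $Q'$ has at most $C_2N^2\log n$ switches.

Let $f_j$ and $q_j$ be the functions of Lemma 3 at stage $j$. The ratios in (3.5) telescope, so (2.3) gives

$$d\pi^s/dQ'\le e^{C\delta+o(1)}\prod_{j<j_*}(f_j/q_j)\qquad\text{on }\Gamma.$$

Square this bound and take successive conditional expectations under $Q'$. Since $\sum_jm_j^{-1/300}\to0$, we obtain

$$\log\chi(\pi^s|_\Gamma,Q')\le C\delta+o(1)+C\sum_j2^{-N_j/6}\le C\delta+o(1)+C2^{-N/6}\log n. \tag{3.8}$$

Under $\pi^s$, $\mu_j$ differs by $O(1/m_j)$ from the average of the last $m_j$ increments. By (2.4) and Chernoff's bound,

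$$\pi^s(\Gamma^c)\le C_\delta n^{d/2}\sum_je^{-cm_j}.$$

This is $o(n^{-1-d/2})$ if $C_1$ is large, and the choice of $C_1$ does not depend on $\delta$. Define

$$Q^s=(1-n^{-1})Q'+n^{-1}P_{s/n},\qquad Q=(1-n^{-1})\sum_s(\omega_s/\omega)Q^s+n^{-1}Q^0.$$

These measures also have at most $C_2N^2\log n$ switches. By (2.4) and (3.7), the bound (3.8) holds for $\log\chi(\pi^s,Q^s)$. By Lemma 1(a) and (3.7),

$$R(Q)\le(1-n^{-1})^{-1}\omega^2\max_s\chi(\pi^s,Q^s)+n^{-3}.$$

The $o(1)$ terms are uniform in $N$ and $s$. Using Lemma 1(b) and letting $\delta\to0$ slowly, we find that $\log R_n(k)\le C2^{-N/6}\log n+\varepsilon_n$ whenever $k\ge C_2N^2\log n$. Take $N=\lfloor\sqrt{\kappa/C_2}\rfloor$ and $\kappa_0$ large. $\square$

## 4. A multiscale test and the lower bound

Under a bridge, adjacent block sums are negatively correlated at every scale. A sampler can imitate this at one scale by a short burst of drift, but the burst creates positive correlation at all finer scales. We weight $N$ scales so that a bridge scores at most $-cN^2$ on average, while each switch can lower the mean score by only a constant.

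### 4.1. The test for one stage

Let $m$ be a power of $2$ and $N_0\le N\le(\log_2m)/20$. Put

$$h=2^{-N-1}m,\qquad h_j=2^jh,\qquad w_j=j^2/N\quad(1\le j\le N),\qquad B=m^{1/20}.$$

Let $\rho=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Partition $\{1,\dots,m\}$ into consecutive *level-$j$ blocks* of length $h_j$, and also into *leaves* of length $h$. Write $I^-$ and $I^+$ for the blocks before and after a block $I$ at the same level. Write $I(t)$ for the part of the leaf containing $t$ up to and including $t$.

Given real $\eta_1,\dots,\eta_m$, let $x_t=\eta_t\mathbf 1_{\{|\eta_t|\le B\}}$ and $\Delta_I=|I|^{-1/2}\sum_{t\in I}x_t$. Put $\Delta_j(t)=\Delta_{I^-}$ if $t$ lies in the level-$j$ block $I$, and $\Delta_j(t)=0$ in the first block. Define

$$H_t=\sum_{j=1}^Nw_jh_j^{-1/2}\rho(\Delta_j(t)),\qquad T_t=\sum_{i\le t}H_ix_i.$$

Let $\tau$ be the first $t\le m$ at which $|\sum_{i\in I(t)}x_i|>N\sqrt h$ or $\sum_{i\in I(t)}x_i^2>4h$, with $\tau=\infty$ if there is none. The test statistic is

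$$T=T_m\mathbf 1_{\{\tau=\infty\}}+3^N\mathbf 1_{\{\tau\le m\}}.$$

The weight $H_t$ is constant on leaves, and $|H_t|\le\sum_jw_jh_j^{-1/2}\le C/(N\sqrt h)$. Hence $|T_t|\le C2^N\le3^N$ for $t\le\tau\wedge m$, and $|T|\le3^N$.

**LEMMA 4.** *There is an absolute constant $C_0$ such that every sampler of $\eta_1,\dots,\eta_m$, with $K$ its number of switches, satisfies*

$$ET\ge-C_0\{1+E(K\wedge3^N)\}.$$

PROOF. Let $a_t$ and $e_t$ be the conditional means of $x_t$ and $x_t^2$ given $\mathcal G_{t-1}$. Let $\tau'$ be the largest integer in $[0,\tau\wedge m]$ such that $G_1,\dots,G_{\tau'}$ contain at most $3^N$ switches and

$$\sum_{i\in I(t)}e_i\le6h,\qquad\Big|\sum_{i\in I(t)}a_i\Big|\le3N\sqrt h\qquad\text{for all }t\le\tau'. \tag{4.1}$$

Then $\{t\le\tau'\}\in\mathcal G_{t-1}$.

Suppose (4.1) first fails at some $t\le\tau\wedge m$. At that time $\sum_{I(t)}x_i^2\le5h$ and $|\sum_{I(t)}x_i|\le2N\sqrt h$. So either $\sum_{I(t)}(e_i-x_i^2)>h$, or else $\sum_{I(t)}e_i\le6h$ and $|\sum_{I(t)}(x_i-a_i)|>N\sqrt h$. By the maximal inequalities of Azuma–Hoeffding and Freedman [8], this has probability at most

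$$2^{N+1}\big(e^{-2h/B^4}+2e^{-N^2/14}\big)\le3^{-N}.$$

We have $T\ge T_{\tau'}$ when $\tau'=\tau\wedge m$, and $T\ge T_{\tau'}-2\cdot3^N$ always. Therefore

$$ET\ge E\sum_{t\le\tau'}H_ta_t-2-2E(K\wedge3^N). \tag{4.2}$$

Call a maximal subinterval of $[1,\tau']$ on which $G_t$ is constant a *run*. There are at most $1+(K\wedge3^N)$ runs. We show that, apart from terms whose sum has mean zero, each run contributes at least $-C$ to the sum in (4.2).

Say that a level-$j$ block $I$, with first point $t_I$, is *settled* if $I^-\cup\{t_I\}$ lies in one run. We assign $I$ to that run. The event that $I$ is settled belongs to $\mathcal G_{t_I-1}$.

Define $\tilde\Delta_I$ like $\Delta_I$, except that the increments after the first switch within $I$ are replaced by fresh truncated draws from $G_{t_I}$. Given $\mathcal G_{t_I-1}$, it is a normalized sum of $h_j$ i.i.d. variables. Let $\bar\rho_I$ be the conditional mean of $\rho(\tilde\Delta_I)$. Then

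$$\zeta_I=w_ja_{t_I}\sqrt{h_j}\,\{\rho(\tilde\Delta_I)-\bar\rho_I\}\mathbf 1_{\{I\text{ is settled}\}}$$

has mean zero.

Fix a run of length $\ell$ on which $a_t=a$. By (4.1),

$$|a|\ell\le6N\sqrt h\,(\ell/h+2). \tag{4.3}$$

Let $\nu_j$ be the number of its settled level-$j$ blocks. These blocks share a common value $\bar\rho_j$ of $\bar\rho_I$. We have $\nu_j\le\ell/h_j$, and $\nu_j\ge\ell/(2h_j)$ if $\ell\ge8h_j$.

If $I^-\cup I\cup I^+$ lies in the run, the times in $I^+$ contribute exactly $w_ja\sqrt{h_j}\rho(\tilde\Delta_I)$ at level $j$. This accounts for all but at most $\min(\ell,4h_j)$ times in the run, and for all but at most $\min(\ell/h_j,2)$ of its settled blocks. So the contribution of the run, less the $\zeta_I$ assigned to it, is at least

$$\sum_jw_j\Big\{\nu_ja\sqrt{h_j}\,\bar\rho_j-6|a|\min(\ell,h_j)/\sqrt{h_j}\Big\}. \tag{4.4}$$

If $\nu_j>0$, the run contains a leaf, so the conditional variance $\varsigma^2$ of $x_t$ on the run is at most $6$ by (4.1). Lindeberg's argument shows that $\bar\rho_j$ is within $CB/\sqrt{h_j}$ of

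$$E\rho(a\sqrt{h_j}+\varsigma Z)=\rho\big(a\sqrt{h_j}/\sqrt{1+\varsigma^2}\big).$$

Hence

$$a\sqrt{h_j}\,\bar\rho_j\ge c\min(|a|\sqrt{h_j},\,a^2h_j)-CB|a|. \tag{4.5}$$

By (4.3), the last term in (4.5) lowers (4.4) by at most $CB|a|\ell/(Nh)\le CB2^N/\sqrt h\le1$.

Put $z=|a|\sqrt\ell$ and $i=\lfloor\log_2(\ell/h)\rfloor\le N+1$, and suppose first that $i\ge4$. Through the first term of (4.5), each level $j\le i-3$ adds at least $cw_j\min(z,z^2)$ to (4.4). The subtracted terms in (4.4) total at most $Cz\sum_jw_j2^{-|i-j|/2}\le Czi^2/N$. So (4.4) is at least

$$\frac{i^2}N\big\{c\,i\min(z,z^2)-Cz\big\}-1. \tag{4.6}$$

Let $i_0=\max(4,C/c)$, with the constants of (4.6). If $i\ge i_0$, then (4.6) is at least $-1$ when $z\ge1$. When $z<1$, minimizing over $z$ shows that it is at least $-C^2i/(4cN)-1$, which is bounded below.

If $i<i_0$, discard the positive terms. The subtracted terms in (4.4) total at most $C|a|\ell/(N\sqrt h)$, which is bounded by (4.3).

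In all cases (4.4) is bounded below by an absolute constant, and the lemma follows from (4.2). $\square$

**LEMMA 5.** *Let $\eta_1,\dots,\eta_{2m}$ be exchangeable, with $|\sum_{t\le2m}\eta_t|\le m^{1/4}$. Suppose that $(\eta_1,\dots,\eta_m)$ has density at most $A$ with respect to an i.i.d. law. Suppose that the marginal $F_0$ of this law has mean at most $m^{-3/4}$ in absolute value, variance in $[1/2,2]$, and $\int e^{|x|/A}dF_0\le A$. Then $ET\le-c_0N^2$ for $N\ge N_0$, where $c_0>0$ and $N_0$ depend only on $A$.*

PROOF. In this proof let $\Delta_I$ be computed without truncation, and put

$$T^\circ=\sum_jw_j\sum_I\rho(\Delta_I)\Delta_{I^+}.$$

The inner sum is over the $m/h_j-1\ge m/(2h_j)$ level-$j$ blocks that have a successor. Given the increments in $I$ and the total $\Xi=\sum_{t\le2m}\eta_t$, exchangeability shows that $\Delta_{I^+}$ has mean $(\sqrt{h_j}\,\Xi-h_j\Delta_I)/(2m-h_j)$. Therefore

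$$E\rho(\Delta_I)\Delta_{I^+}\le m^{-1/4}-\frac{h_j}{2m}E\Delta_I\rho(\Delta_I).$$

By the density bound and the Berry–Esseen theorem, $|\Delta_I|\ge c$ with probability at least $1/2$. So $E\Delta_I\rho(\Delta_I)\ge c'$. Since $\sum w_j\ge N^2/3$, we get $ET^\circ\le-c'N^2/12+1$. The density bound also gives $(E|T^\circ|^2)^{1/2}\le C2^N$.

We have $T=T^\circ$ unless some $|\eta_t|>B$ or $\tau\le m$. By the density bound, Bernstein's maximal inequality and Hoeffding's inequality, this exceptional event has probability at most

$$A\big\{mAe^{-B/A}+2^{N+1}(2e^{-cN^2}+e^{-2h/B^4})\big\}\le e^{-c''N^2}.$$

The Cauchy–Schwarz inequality now gives $|ET-ET^\circ|\le1$. $\square$

### 4.2. Combining the stages

In the nonlattice case fix $\delta$ so small that $\omega\le2$ for large $n$.

The first half of the path predicts one linear functional of $S_n$. Let $t_0=\lfloor n/2\rfloor$ and $\hat\mu=S_{t_0}/t_0$. If $\hat\mu\in U$, put

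$$\hat\sigma^2=\nabla g(\hat\mu)'\Sigma(\hat\mu)\nabla g(\hat\mu),\qquad u=\nabla g(\hat\mu)/\hat\sigma,\qquad y=nu'\hat\mu+n\{b-g(\hat\mu)\}/\hat\sigma.$$

Otherwise put $u=0$ and $y=0$. For $s\in\mathcal S_n$ let $\Gamma_0=\{\|\hat\mu-s/n\|\le n^{-1/2}\log n\}$. By (2.4) and Chernoff's bound, $\pi^s(\Gamma_0)\to1$ uniformly in $s$. Taylor's theorem and Lemma 1(c) show that on $\Gamma_0$,

$$|u's-y|=\hat\sigma^{-1}\big|ng(s/n)-nb+O((\log n)^2)\big|\le C(\log n)^2. \tag{4.7}$$

**PROPOSITION 1.** *Assume* (C1) *and* (C2). *There exist $c_3,N_0>0$ such that the following holds for all large $n$. If $N\ge N_0$ and $\lambda:=9^{-N}\log n\ge1$, there is an event $\mathcal B$ determined by $\xi_1,\dots,\xi_n$ such that*

$$\pi_n(\mathcal B^c)\le2e^{-\lambda/2}+o(1)$$

*uniformly in $N$, while every sampler satisfies*

$$\Pr\{\mathcal B\text{ occurs and }K\le c_3N^2\log n\}\le e^{-2\lambda}.$$

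PROOF. Let $m$ range over the powers of $2$ in $[(\log n)^{20},n/4]$. There are $L\ge\log n$ of them, and $2^N\le m^{1/20}$ for each. Put

$$\eta_t=u'\xi_{n-2m+t}-(y-u'S_{n-2m})/(2m),\qquad1\le t\le2m.$$

Let $T^{(m)}$ be the statistic $T$ computed from $\eta_1,\dots,\eta_m$. Different values of $m$ use disjoint, consecutive stages of the path.

Fix $s\in\mathcal S_n$. Let $\mu^{(m)}=(s-S_{n-2m})/(2m)$ and

$$\Gamma_m=\Gamma_0\cap\{\|\mu^{(m)}-s/n\|\le1/\log n\}.$$

By (2.4) and Chernoff's bound, $\pi^s(\bigcap_m\Gamma_m)\to1$ uniformly in $s$.

Condition on $\xi_1,\dots,\xi_{n-2m}$, and suppose that $\Gamma_m$ holds. Under $\pi^s$ the $\eta_t$ are exchangeable with sum $u'S_n-y$, which is at most $m^{1/4}$ in absolute value by (4.7). With $\mu=\mu^{(m)}$, the next $m$ increments have density with respect to $P_\mu$ at most

$$C\sup_xP_\mu\{S_m\in\mathcal C_x\}\big/P_\mu\{S_{2m}\in\mathcal C_{2m\mu}\},$$

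and this is bounded by (2.2). Under $P_\mu$, each $\eta_t$ has mean $(u's-y)/(2m)$, variance $1+o(1)$ and a bounded exponential moment. So Lemma 5 applies with a fixed $A$, and the conditional mean of $T^{(m)}$ is at most $-c_0N^2$.

Define $\mathcal B=\{\sum_mT^{(m)}\le-c_0N^2L/2\}$. Replace $T^{(m)}$ by $-c_0N^2$ off $\Gamma_m$ and apply the Azuma–Hoeffding inequality. Since $c_0N^2/2\ge1$ for large $N_0$, we get

$$\pi^s(\mathcal B^c)\le\exp(-L9^{-N}/2)+o(1).$$

Lemma 1(a) gives the first assertion.

Now take any sampler, and let $K_m$ be its number of switches within stage $m$. By Lemma 4, the variable

$$T^{(m)}+C_0\{1+(K_m\wedge3^N)\}$$

has nonnegative conditional mean given $\mathcal G_{n-2m}$. It lies in an interval of length $(C_0+2)3^N$. Put $c_3=c_0/(4C_0)$, and take $N_0$ so that $c_0N_0^2/4\ge2C_0+2$. On $\mathcal B\cap\{K\le c_3N^2\log n\}$ these $L$ variables sum to at most $-(C_0+2)L$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-2L9^{-N})$. $\square$

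PROOF OF THE LOWER BOUND IN THEOREM 1. For every event $\mathcal B$, the Cauchy–Schwarz inequality gives

$$R(Q)\ge\pi_n(\mathcal B)^2/Q(\mathcal B). \tag{4.8}$$

Take $N=\lceil\sqrt{\kappa/c_3}\,\rceil$ and $\lambda=9^{-N}\log n$. If $\lambda\ge4$, Proposition 1 gives $\pi_n(\mathcal B)\ge1/2$, so that $\log R_n(k)\ge2\lambda-\log4$. If $\lambda<4$, we use $R_n(k)\ge1$. In both cases $\log R_n(k)\ge\lambda-4$. Finally, $\lambda\ge e^{-c_1\sqrt\kappa}\log n$ for $\kappa\ge\kappa_0$. $\square$

PROOF OF COROLLARY 1. Parts (i) and (iv) follow from (2.1), since $R_n(k)$ is nonincreasing in $k$.

For (ii) and (iii), apply Proposition 1 with $N=\lfloor(\log\log n)/3\rfloor$. Then $\lambda\to\infty$ and $\pi_n(\mathcal B)\to1$. With (4.8) this proves (ii). For an arbitrary sampler, Markov's inequality gives

$$Q(\mathcal B)\le e^{-2\lambda}+EK/(c_3N^2\log n),$$

and (iii) follows from (4.8). $\square$

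REMARK. Both bounds were proved for each $\pi^s$ separately. Take $F$ to be Bernoulli$(1/4)$, $g(\mu)=\mu$, $b=1/2$ and $s=n/2$ with $n$ even. Then $\pi^s$ is the law of a uniformly shuffled sequence of $n/2$ zeros and $n/2$ ones. Its total variation distance from the $k$-switch measures therefore tends to $1$ when $k\le c\log n\,(\log\log n)^2$, and to $0$ when $k\ge C\log n\,(\log\log n)^2$.

## APPENDIX

PROOF OF LEMMA 1. The sublevel sets of $\phi$ are compact. So $M$ is compact and nonempty, and the compact sets $\mathcal A_\epsilon=\mathcal A\cap\{\phi\le\beta+\epsilon\}$ decrease to $M$ as $\epsilon\downarrow0$. This gives the first part of (c).

On $M$ we have $\nabla\phi\ne0$, because $\beta>0$. Hence $g=b$ on $M$, and $\nabla\phi$ is a positive multiple of $\nabla g$ there. Let $\Psi_t$ be the flow of $\nabla g/\|\nabla g\|^2$ near $M$. Then

$$g(\Psi_tx)=g(x)+t,\qquad c\le\frac{d}{dt}\phi(\Psi_tx)\le C.$$

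Flowing back to $\{g=b\}$ shows that $\phi(x)\ge\beta+c\{g(x)-b\}$ for $x\in\mathcal A$ near $M$. The second part of (c) follows.

For (a), take $\mu\in M$ and a large constant $C$. The cell nearest to $n\mu+C\nabla g(\mu)$ lies in $\{x:g(x/n)\ge b\}$. So (2.3) gives $p_n\ge c_\delta n^{-d/2}e^{-n\beta}$.

Fix $\epsilon$ with $\mathcal A_\epsilon\subset\Lambda^o$. Then $\mathcal A\cap\{\phi\ge\beta+\epsilon\}$ is closed, and it is covered by the open half-spaces

$$\{x:\theta'x-\psi(\theta)>\beta+\epsilon/2\},\qquad\theta\in\Theta.$$

Those with $\theta$ a small positive or negative multiple of a coordinate vector cover the complement of a bounded set. So finitely many half-spaces suffice. To their parameters add the $\theta_\mu$ with $\mu$ in a $1/n$-net of $\mathcal A_\epsilon$.

We obtain $O(n^d)$ parameters, and every $x\in\mathcal A$ with $\phi(x)>\beta_n$ satisfies $\theta'x-\psi(\theta)\ge\beta_n-C/n$ for one of them. Let $Q^0$ be the uniform mixture of the corresponding twisted i.i.d. measures. On $\{S_n/n\in\mathcal A,\ \phi(S_n/n)>\beta_n\}$,

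$$p_n^{-1}\,dP/dQ^0\le C_\delta n^{3d/2}e^{-(\log n)^2}\le n^{-2}.$$

The rest of the event $\{g(S_n/n)\ge b\}$ is covered by the cells of $\mathcal S_n$. This proves (a).

In the lattice case $\omega\le1$. In the nonlattice case let $\mathcal D$ be the union of the cells of $\mathcal S_n$. Choose $C$ so that $ng(x/n)$ varies by at most $C\delta$ over any cell near $nM$. The map

$$x\mapsto n\Psi_{2C\delta/n}(x/n)$$

is injective on $\mathcal D$ and has Jacobian $1+o(1)$. It changes $v_n$ by a factor $e^{O(\delta)+o(1)}$. On its image $\mathcal D'$ we have $ng(x/n)\ge nb+C\delta$, so every cell that meets $\mathcal D'$ lies in $\{x:g(x/n)\ge b\}$. By (2.3),

$$P\{S_n\in\mathcal D\}\le e^{O(\delta)+o(1)}\int_{\mathcal D}v_n\le e^{O(\delta)+o(1)}\int_{\mathcal D'}v_n\le e^{O(\delta)+o(1)}p_n.$$

This proves (b). $\square$

PROOF OF THEOREM 2. We use the notation of Section 4.2. Fix a large integer $D$, and let $m$ range over the powers of $D$ in $[(\log n)^{20},n/(\log n)^4]$. There are $L\sim\log n/\log D$ of them. Stage $m$ consists of the times $n-Dm<t\le n-m$.

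Put $\eta_t=u'(\xi_t-\hat\mu)$. On $\Gamma_0$, conditionally on the first $t_0$ increments and under $P_{s/n}$, these variables have mean $o(1)$, variance $1+o(1)$ and bounded fourth moment. So there is $c_4>0$ such that each of $\{\eta_t>c_4\}$ and $\{\eta_t<-c_4\}$ has conditional probability at least $2c_4$.

Let $\mathcal E_m$ be the event that each of these two inequalities holds for at least a fraction $c_4$ of the times in stage $m$, and that

$$|y-u'S_{n-m}-mu'\hat\mu|\le\sqrt m\log D. \tag{A.1}$$

Under $\pi^s$ and on $\Gamma_0$, (4.7) shows that the left side of (A.1) is at most $C\|S_n-S_{n-m}-ms/n\|+o(\sqrt m)$. By (2.2), the last $m$ increments have bounded density with respect to $P_{s/n}$. Apply Chebyshev's inequality to (A.1), and apply (2.4) with Hoeffding's inequality to the two fractions. This gives

$$\pi^s(\mathcal E_m^c)\le C/(\log D)^2+o(1).$$

Let $\mathcal B$ be the event that at least $(1-1/\log D)L$ of the $\mathcal E_m$ occur. By Markov's inequality and Lemma 1, $\pi_n(\mathcal B)\ge1/2$ for large $D$ and $n$.

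Now take a $k_n$-switch sampler and condition on $\mathcal G_{n-Dm}$. The probability that $\mathcal E_m$ occurs with no switch within stage $m$ is at most the probability of $\mathcal E_m$ under i.i.d. sampling from $G=G_{n-Dm+1}$.

If $G$ gives mass less than $c_4/2$ to one of $\{\eta>c_4\}$ and $\{\eta<-c_4\}$, this probability is at most $e^{-cm}$. Otherwise the law of $\eta$ gives mass at most $1-c_4/2$ to every interval of length $c_4$. By the Kolmogorov–Rogozin inequality [12], a sum of $l$ such variables falls in an interval of length $x\ge c_4$ with probability at most $Cx/\sqrt l$. Taking $l=(D-1)m$, we see that (A.1) has probability at most $C(\log D)/\sqrt D$.

At most $k_n$ stages contain a switch. Summing over the possible sets of stages in which $\mathcal E_m$ occurs without a switch, we obtain

$$Q(\mathcal B)\le2^L\big(C(\log D)/\sqrt D\big)^{(1-1/\log D)L-k_n}.$$

Since $k_n=o(L)$, (4.8) yields

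$$\liminf_{n\to\infty}\frac{\log R_n(k_n)}{\log n}\ge\frac12-\frac{C\log\log D}{\log D}.$$

Let $D\to\infty$. $\square$

## REFERENCES

[1] Blanchet, J. H. and Glynn, P. W. (2006). Strongly efficient estimators for light-tailed sums. In *Proceedings of VALUETOOLS 2006*. ACM, New York.

[2] Blanchet, J. H., Leder, K. and Glynn, P. W. (2009). Efficient simulation of light-tailed sums: An old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008* 227–248. Springer, Berlin.

[3] Borovkov, A. A. and Mogulskii, A. A. (2000). Integro-local limit theorems including large deviations for sums of random vectors. II. *Theory Probab. Appl.* **45** 3–22.

[4] Broniatowski, M. and Caron, V. (2011). Towards zero variance estimators for rare event probabilities. arXiv:1104.1464.

[5] Chan, H. P. and Lai, T. L. (2007). Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* **17** 440–473.

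[6] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

[7] Dupuis, P. and Wang, H. (2005). Dynamic importance sampling for uniformly recurrent Markov chains. *Ann. Appl. Probab.* **15** 1–38.

[8] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[9] Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37** 185–194.

[10] Kandasamy, S. and Nagaraj, D. (2024). The Poisson midpoint method for Langevin dynamics: Provably efficient discretization for diffusion models. arXiv:2405.17068.

[11] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026). Beyond exponential tilting: Sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

[12] Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

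[13] Shen, R. and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. In *Advances in Neural Information Processing Systems* **32**.

[14] Stone, C. (1967). On local and ratio limit theorems. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**, Part 2, 217–224. Univ. California Press, Berkeley.

[15] Wu, T. (2026). KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924.
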